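# ON COORDINATE-FREE INFERENCE AFTER NONLINEAR DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

A sufficient predictor learned by a nonlinear or high-dimensional method typically converges more slowly than $n^{-1/2}$, so its error cannot be absorbed into a variance correction. We determine which inferences can still be made as if the predictor were known. We assume that the structural dimension is known, that the sufficient predictor and the response have a positive and sufficiently smooth density on a ball times a compact response space, and that the link has nonsingular Fisher information. For any separately fitted predictor with root mean squared error $n^{-a}$, $a>1/4$, we construct a randomization of the reduced data. With probability tending to one, its output can be coupled to equal $n$ observations of the response and a smooth reparametrization of the true sufficient predictor. Oracle guarantees that hold uniformly over smooth laws therefore carry over to every target invariant under reparametrization, and no influence function is needed at either step. Over infinitely smooth classes, we also find the minimax exponent of every continuous target that is root-$n$ estimable by the oracle and is not determined by the law of the response. It is $\min(2a,1/2)$ if the target is invariant and $\min(a,1/2)$ otherwise.

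*Key words and phrases.* Comparison of experiments, generated regressor, invariance, minimax rate, sufficient dimension reduction.

**1. Introduction.** Sufficient dimension reduction (SDR) replaces a predictor $X$ by a $q$-dimensional function $R(X)$ such that
$$Y\perp\!\!\!\perp X\mid R(X).\tag{1.1}$$
In the linear theory that began with Li [16], $R(X)=\eta^{\mathsf T}X$. In the nonlinear theory (Lee, Li and Chiaromonte [15]), $R$ is unrestricted. In both cases the analysis continues with the pairs $(\hat R(X_i),Y_i)$, where $\hat R$ is an estimate. Its nominal guarantees, however, refer to the *oracle sample* $(R(X_i),Y_i)$.

Kim, Li, Yu and Li [13] accounted for this discrepancy when the reduction is linear and both steps are Hadamard differentiable functionals. The reduction error then adds a term to the influence function. Their stated aim was a system open to any reduction and any subsequent model. They left for future work sparse and nonparametric reductions, and the question whether efficiency passes from the first step to the second.

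Influence functions cannot deliver that much generality. A learned predictor usually has error far above $n^{-1/2}$. Moreover, the second step may be a confidence band, a nonregular test, or inference on a model chosen after inspecting a plot.

In this article we work with the whole reduced sample. The starting point is that $\varphi(R)$ satisfies (1.1) for every invertible $\varphi$. We call a feature of the law of $(R(X),Y)$ *invariant* if smooth changes of coordinates do not alter it. Our assumptions are that $q$ is known, that this law has a smooth positive density on a ball times a compact response space, and that the link has nonsingular Fisher information. The estimate $\hat R$ is fitted on separate observations and has root mean squared error $n^{-a}$. It is otherwise arbitrary, as are the dimension and the distribution of $X$. We prove three results.

1. Let $a>1/4$, and let the density have a sufficiently large multiple of $1/(a-1/4)$ derivatives. Then the reduced data can be regenerated so that, up to a vanishing error in total variation, they are an oracle sample of the same size in slightly different coordinates (Theorem 1). One regeneration serves all invariant targets and all subsequent procedures (Corollary 1).
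2. Over infinitely smooth classes, consider any continuous target that the oracle can estimate at the root-$n$ rate and that is not determined by the law of $Y$. Its minimax exponent is $\min(2a,1/2)$ if it is invariant and $\min(a,1/2)$ if it is not (Theorem 2). Thus neither invariance nor the threshold $1/4$ can be relaxed.
3. The order of the smoothness requirement is necessary. For $q=1$ and a binary response, regeneration is impossible with $\beta\ge2$ derivatives when $a<1/4+1/(4\beta)$ (Theorem 3).

Several lines of work are close to ours. Mammen, Rothe and Schienle [17] and Hahn and Ridder [12] derived the first-order effect of a generated regressor, and our Lemma 1 is a calculation of that kind. Forzani, Rodriguez and Sued [11] obtained oracle limits for nonparametric regression after linear SDR. The rate $n^{-1/4}$ is familiar from orthogonal estimating equations (Chernozhukov et al. [9]) and from inference on predictiveness (Williamson et al. [22], Yu et al. [23]). Slower rates can be tolerated given a parametric likelihood (Bonhomme, Jochmans and Weidner [8]) or classical measurement error (Evdokimov and Zeleneev [10]). Balakrishnan, Kennedy and Wasserman [5] introduced minimax bounds in which only the accuracy of a first step is known. Sevetlidis [20] discussed invariance as a criterion for identifying properties of learned representations.

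The inferential results in these papers concern a specified estimator or differentiable functional. Ours is a comparison of experiments in the sense of Le Cam [14] and Nussbaum [19], and so covers all invariant decision problems at once. To our knowledge it is the first such result for a learned nonlinear predictor. The sampling step adapts ideas from approximate co-sufficient sampling (Barber and Janson [6]), synthetic data (Awan and Cai [2]) and sample amplification (Axelrod et al. [3]). Splitting a perturbation into a change of coordinates and an orthogonal remainder is classical in geometry (Berger and Ebin [7]). The new ingredient is a sieve that respects this splitting. It turns the rough first-order error of $\hat R$ into a smooth change of coordinates.

Section 2 sets up the framework and describes the regeneration. Section 3 proves its oracle property, and Section 4 draws the consequences for inference. Section 5 gives the minimax rates and the impossibility results. Section 6 concludes.

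**2. General framework for coordinate-free inference.** We first state the model, then compute the first-order effect of the reduction error, and finally define the procedure.

2.1. *Reduced laws and invariant targets.* Let $\mathbb B$ be the closed unit ball of $\mathbb R^q$. The response takes values in $\mathcal Y=\{1,\dots,H\}\times[0,1]^r$, so it may be categorical, continuous or mixed. Put $d=q+r$, and let $\nu$ be the uniform probability measure on $\mathbb B\times\mathcal Y$. Norms $\|\cdot\|_{C^j}$ involve all continuous coordinates, whereas $\nabla$ and $\operatorname{div}$ act on $z\in\mathbb B$ only.

For a $\nu$-density $g(z,y)$, write $g_Z$ and $g_Y$ for its marginals and $f=g/g_Z$ for its link. The Fisher information of the link is
$$J_g(z)=E_g[\nabla\log f\,(\nabla\log f)^{\mathsf T}\mid Z=z].$$
For an integer $\beta\ge1$, let $\mathcal G(\beta,L)$ be the set of densities with
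$$\|g\|_{C^\beta}\le L,\qquad g\ge 1/L,\qquad J_g\ge I_q/L .$$

ASSUMPTION 1. The observations are i.i.d. copies of $(X,Y)$, and $\hat R$ is a given measurable function. There is a function $R$ with values in $\mathbb B$ such that:

(1) Relation (1.1) holds, and $(R(X),Y)$ has a density $g\in\mathcal G(\beta,L)$.

(2) $E|\hat R(X)-R(X)|^2\le\varepsilon^2$.

We call $g$ the *reduced density*, and write $Z=R(X)$ and $\hat Z=\hat R(X)$. Projecting $\hat Z$ onto $\mathbb B$ does not increase its error, so we take $\hat Z\in\mathbb B$. The condition on $J_g$ says that no direction of $Z$ is locally redundant. The choice of $\mathbb B$ as the range is relaxed in Section 3.3. No regularity is asked of $\hat R$, and $\hat Z$ may even be discrete.

A *reparametrization* is a $C^\infty$ diffeomorphism $\varphi$ of $\mathbb B$ that is joined to the identity by a smooth path of diffeomorphisms. Let $\varphi_*g$ be the density of $(\varphi(Z),Y)$. A target $T$ is *invariant* if $T(\varphi_*g)=T(g)$ for all reparametrizations $\varphi$ and all reduced densities $g$.

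Examples are the residual variance $E\operatorname{var}(Y|X)$, the mutual information, the Bayes error and the distribution of $E(Y|X)$. When $q=1$, every feature of the copula of $(Z,Y)$ is invariant. A regression coefficient becomes invariant once the coordinates are fixed by a rule that is part of its definition, such as transforming a scalar $Z$ to be uniform. In general, since $\varphi(R)$ is also sufficient, every target that is identified in the nonlinear model (1.1) is invariant.

2.2. *First-order effect of the reduction error.* Let $\langle\cdot,\cdot\rangle_g$ and $\|\cdot\|_g$ refer to $L^2(g\,d\nu)$. A vector field $w$ on $\mathbb B$ is *tangent* if $z^{\mathsf T}w(z)=0$ whenever $|z|=1$. Define
$$D_gs(z)=E_g[\nabla s(Z,Y)\mid Z=z],\qquad A_gw=-\operatorname{div}(gw)/g .$$
Thus $A_gw$ is the score produced by moving $Z$ along $w$.

LEMMA 1. *Under Assumption 1, let $v(z)=E(\hat Z-Z\mid Z=z)$. Then $\|v\|_g\le\varepsilon$ and, for every $s\in C^2$,*
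$$\big|Es(\hat Z,Y)-Es(Z,Y)-\langle v,D_gs\rangle_g\big|\le C\varepsilon^2\|s\|_{C^2}.$$

PROOF. The first claim is Jensen's inequality. For the second, expand $s$ to first order in $z$. Since $\hat Z-Z$ is a function of $X$, (1.1) gives $E(\hat Z-Z\mid Z,Y)=v(Z)$. □

LEMMA 2. *Let $g\in\mathcal G(\beta,L)$ with $\beta\ge4$.*

(1) *For $s\in C^1$ and tangent $w\in C^1$, we have $\langle A_gw,s\rangle_g=\langle w,D_gs\rangle_g$ and $\|A_gw\|_g^2\ge\|w\|_g^2/L$.*

(2) *For every vector field $F\in C^{\beta-1}$ there is a tangent $w$ with $D_gA_gw=F$ and $\|w\|_{C^{\beta-2}}\le C\|F\|_{C^{\beta-1}}$. The constant is uniform over $\mathcal G(\beta,L)$.*

PROOF. The identity in (1) is integration by parts. Put $u=\operatorname{div}(g_Zw)/g_Z$, so that
$$A_gw=-u-w^{\mathsf T}\nabla\log f.$$
The two terms are orthogonal, and hence $\|A_gw\|_g^2=\|u\|_g^2+\langle w,J_gw\rangle_g$. This proves (1). The score identities also give $D_gA_gw=-\nabla u+J_gw$.

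For (2), solve the conormal boundary problem
$$g_Zu=\operatorname{div}\{g_ZJ_g^{-1}(F+\nabla u)\}\ \text{ in }\mathbb B,\qquad z^{\mathsf T}J_g^{-1}(F+\nabla u)=0\ \text{ on }\partial\mathbb B .$$
Its bilinear form is uniformly coercive on the Sobolev space $H^1$. It therefore has a unique weak solution, with $\|u\|_{H^1}\le C\|F\|_\infty$. The matrix $g_ZJ_g^{-1}$ is uniformly elliptic and bounded in $C^{\beta-1}$. Elliptic regularity and the Schauder estimates (Agmon, Douglis and Nirenberg [1]) give
$$\|u\|_{C^{\beta-1,1/2}}\le C\big(\|F\|_{C^{\beta-2,1/2}}+\|u\|_{L^2}\big).$$
The field $w=J_g^{-1}(F+\nabla u)$ is tangent and satisfies $\operatorname{div}(g_Zw)/g_Z=u$. Hence $D_gA_gw=F$. □

These lemmas explain the role of invariance. Suppose an invariant target has a smooth influence function $s$. Differentiating along the flow of a tangent field $w$ gives $\langle A_gw,s\rangle_g=0$, so $D_gs=0$. The linear term in Lemma 1 then vanishes, whatever the reduction method. When $\hat Z-Z=(\hat\eta-\eta)^{\mathsf T}X$, this is the term that is propagated in [13].

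For an arbitrary procedure more is needed. The field $v$ is merely square integrable, so it need not generate a change of coordinates. Also, Lemma 1 controls only smooth test functions. The following construction addresses both points.

2.3. *Regeneration of the reduced sample.* Let $\mathcal P_j$ be the space of functions that, on each of the $H$ copies of $\mathbb B\times[0,1]^r$, are polynomials of degree at most $j$. For a small $\delta>0$, put
$$\omega=\lceil n^\delta\rceil,\qquad n_0=\lfloor n\omega^{-4d}\rfloor,\qquad \tau=\omega^{-3d}.$$
Divide the observations into parts $I_0,I_1,I_2$ of size $n_0$ and a remainder $I_3$. Let $E_j$ denote the average over the pairs $(\hat Z_i,Y_i)$, $i\in I_j$. The part $I_0$ is never used, so it is available for fitting $\hat R$.

*Step 1.* Among the densities in $\mathcal G(\beta,L')$ whose logarithm is in $\mathcal P_\omega$, let $\tilde g$ minimize
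$$\sup\Big\{\Big|E_1s-\int s\tilde g\,d\nu\Big|:\ s\in\mathcal P_\omega,\ \|s\|_{L^2(\nu)}\le1\Big\}.$$
The constant $L'$ is specified in the proof of Lemma 3. From now on, $A$, $D$, inner products and norms without a subscript refer to $\tilde g$.

*Step 2.* Let $\mathcal V$ be the space of tangent polynomial fields on $\mathbb B$ of degree at most $\omega^3+2$. Let $\Pi$ be the orthogonal projection onto $A\mathcal V$. Restrict $I-\Pi$ to the mean-zero elements of $\mathcal P_\omega$, and let $\mathcal N$ be the span of its left singular vectors with singular values at least $1/n$. Choose an orthonormal basis $b=(b_1,\dots,b_N)^{\mathsf T}$ of
$$\mathcal S=A\mathcal V\oplus\mathcal N .$$

*Step 3.* Put $\hat\lambda=E_2b$ and $\check g=\tilde g(1+\hat\lambda^{\mathsf T}b)$. If this function is not positive, put $\check g=\tilde g$.

*Step 4.* Draw $\zeta\sim N(0,I_N)$ and put $S=\sqrt n\,E_3b+\tau\zeta$. Draw the *regenerated sample* $W_1^*,\dots,W_n^*$ from the density on $(\mathbb B\times\mathcal Y)^n$ proportional to
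$$\prod_{i=1}^n\check g(z_i,y_i)\ \exp\Big\{-\frac1{2\tau^2}\Big|S-n^{-1/2}\sum_{i=1}^nb(z_i,y_i)\Big|^2\Big\}.\tag{2.1}$$

The procedure sees $X$ only through $\hat R(X)$, and it does not depend on the target. Every element of $\mathcal S$ has mean zero under $\tilde g$. Because $\log\tilde g$ is a polynomial, $\mathcal S\subset\mathcal P_{3\omega^3}$, and so $N\le C\omega^{3d}$.

**3. Oracle property of the regenerated sample.** In Sections 3.1 and 3.2 we impose the following conditions. Here $C_0$ is a sufficiently large constant depending only on $d$.

(C1) $1/4<a\le1/2$, $0<\kappa\le a-1/4$, $k\ge3$ is an integer, and $\delta=\kappa/(C_0k)$.

(C2) Assumption 1 holds with $\varepsilon=n^{-a}$ and $\beta\ge2/\delta$.

Constants $C$ may depend on $(q,r,H,\beta,L,a,\kappa,k)$, and $n$ exceeds a threshold depending on the same quantities. We write $x\lesssim y$ if $x\le C\omega^cy$ for an exponent $c$ that depends *only on $d$*. Finitely many such exponents occur, and $C_0$ is chosen so that $(c+6k)\delta\le\kappa/2$ for all of them. In particular, $x\lesssim n^{-\kappa}$ implies $x\le C/\omega$. Note that
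$$\omega^{-\beta}\le n^{-2},\qquad n^{-1/2}\le\varepsilon\le n^{-\kappa},\qquad \sqrt n\,\varepsilon^2\le n^{-2\kappa}.$$

3.1. *Projection onto the sieve.* We use two facts about polynomials on a convex body. First, for $F\in C^m$ there is $P\in\mathcal P_j$ with
$$\|F-P\|_{C^i}\le Cj^{i-m}\|F\|_{C^m},\qquad 0\le i\le m\tag{3.1}$$
(Bagby, Bos and Levenberg [4], after extending $F$). Second, for $P\in\mathcal P_j$,
$$\|P\|_{C^i}\le Cj^{2i}\|P\|_\infty,\qquad\|P\|_\infty\le Cj^d\|P\|_{L^2(\nu)}.\tag{3.2}$$
The first bound in (3.2) is the multivariate Markov inequality (Wilhelmsen [21]). It implies that $|P|\ge\|P\|_\infty/2$ on a set of measure at least $j^{-2d}/C$, which gives the second.

LEMMA 3. *With probability at least $1-1/\omega$, we have $\|\tilde g-g\|_{C^1}\lesssim\varepsilon$.*

PROOF. Apply (3.1) to $\log g$, exponentiate and normalize. This gives a density whose logarithm is in $\mathcal P_\omega$, which is bounded in $C^\beta$ and within $C\omega^{1-\beta}$ of $g$ in $C^1$. It belongs to $\mathcal G(\beta,L')$ for a constant $L'$ independent of $g$ and $n$, and so is a candidate in Step 1.

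For $s$ in the unit ball of $\mathcal P_\omega$, (3.2) gives $|Es(\hat Z,Y)-Es(Z,Y)|\lesssim\varepsilon$. Expanding in an orthonormal basis gives
$$E\sup_s|E_1s-Es(\hat Z,Y)|^2\lesssim1/n.$$
Hence, with the stated probability, $|\int s(\tilde g-g)\,d\nu|\lesssim\varepsilon$ for all these $s$.

By (3.1), $\tilde g-g$ is within $C\omega^{1-\beta}$ in $C^1$ of some $P\in\mathcal P_\omega$. It follows that $\|P\|_{L^2(\nu)}\lesssim\varepsilon$, and (3.2) completes the proof. □

The next lemma says that the elements of $\mathcal N$ are almost insensitive to every displacement of $Z$, however rough.

LEMMA 4. *Every $s\in\mathcal N$ with $\|s\|\le1$ satisfies $\|Ds\|_\infty\lesssim1/n$.*

PROOF. Let $P\in\mathcal P_\omega$ with $\|P\|\le1$. By (3.2), $\|DP\|_{C^{\beta-1}}\le C\omega^{d+2\beta}$. Lemma 2 gives a tangent field $w$ with $DAw=DP$ and $\|w\|_{C^{\beta-2}}\le C\omega^{d+2\beta}$. By (3.1), there is a polynomial field $w_0$ of degree at most $\omega^3$ with
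$$\|w-w_0\|_{C^2}\le C\omega^{-3(\beta-4)}\omega^{d+2\beta}\lesssim\omega^{-\beta}.$$

We now make $w_0$ tangent. Let $U$ be the harmonic polynomial that equals $z^{\mathsf T}w_0(z)$ on the unit sphere. Its degree is at most $\omega^3+1$. Since $w$ is tangent, the maximum principle gives $\|U\|_\infty\lesssim\omega^{-\beta}$. Thus $w_1=w_0-zU$ belongs to $\mathcal V$, and $\|w-w_1\|_{C^2}\lesssim\omega^{-\beta}$ by (3.2).

Put $e=P-Aw_1$. Then $\|De\|_\infty=\|DA(w-w_1)\|_\infty\lesssim\omega^{-\beta}$. By Lemma 2(1),
$$\|\Pi e\|=\sup_{0\ne w'\in\mathcal V}\frac{\langle De,w'\rangle}{\|Aw'\|}\lesssim\omega^{-\beta}.$$
As $\Pi e\in\mathcal P_{3\omega^3}$, we also have $\|D\Pi e\|_\infty\lesssim\omega^{-\beta}$. Since $(I-\Pi)P=(I-\Pi)e$, we conclude that
$$\|D(I-\Pi)P\|_\infty\lesssim n^{-2}.$$
By construction, each $s$ in the lemma equals $(I-\Pi)P$ for some $P\in\mathcal P_\omega$ with $\|P\|\le n$. □

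We can now show that the projection of the law of $(\hat Z,Y)$ onto the sieve is, to second order, a reparametrization of the oracle law.

PROPOSITION 1. *Condition on $I_1$, and suppose the event of Lemma 3 occurs. Put $\lambda=Eb(\hat Z,Y)$. There is a reparametrization $\varphi$ such that*
$$\|\varphi-\mathrm{id}\|_{C^k}\le n^{-a+\kappa},\qquad \|\tilde g(1+\lambda^{\mathsf T}b)-\varphi_*g\|_{L^2(\nu)}\lesssim\varepsilon^2 .$$

PROOF. Define $w\in\mathcal V$ by
$$\langle Aw,Aw'\rangle=\langle v,DAw'\rangle\qquad\text{for all }w'\in\mathcal V.\tag{3.3}$$
By Lemma 2(1) the solution exists and is unique. Taking $w'=w$ and using (3.2) gives $\|Aw\|\lesssim\varepsilon$, and hence $\|w\|\lesssim\varepsilon$. Another use of (3.2) gives
$$\|w\|_{C^3}\lesssim\varepsilon,\qquad \|w\|_{C^k}\le C\omega^{c+6k}\varepsilon .$$

Let $s\in\mathcal S$ with $\|s\|\le1$, and put $\rho=g/\tilde g-1$. Then $Es(Z,Y)=\langle\rho,s\rangle$, and
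$$|\langle v,D_gs\rangle_g-\langle v,Ds\rangle|=\Big|\int v^{\mathsf T}\nabla s\,(g-\tilde g)\,d\nu\Big|\lesssim\varepsilon^2 .$$
Split $s$ into its components in $A\mathcal V$ and $\mathcal N$. Applying (3.3) to the first and Lemma 4 to the second gives $|\langle v,Ds\rangle-\langle Aw,s\rangle|\lesssim\varepsilon/n$. Since $Es(\hat Z,Y)=\langle\lambda^{\mathsf T}b,s\rangle$, Lemma 1 now yields
$$|\langle\lambda^{\mathsf T}b-\rho-Aw,\ s\rangle|\lesssim\varepsilon^2 .\tag{3.4}$$

The function $\rho$ has mean zero and is bounded in $C^\beta$. By (3.1) and the definition of $\mathcal N$, its distance from $\mathcal S$ is at most $C/n$. The functions $\lambda^{\mathsf T}b$ and $Aw$ lie in $\mathcal S$. Therefore (3.4) implies $\|\lambda^{\mathsf T}b-\rho-Aw\|\lesssim\varepsilon^2$. Multiplying by $\tilde g$ and using Lemma 3, we obtain
$$\|\tilde g(1+\lambda^{\mathsf T}b)-\{g-\operatorname{div}(gw)\}\|_{L^2(\nu)}\lesssim\varepsilon^2 .$$

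Let $\varphi_t$ be the flow of $w$, and put $\varphi=\varphi_1$. Because $w$ is tangent, $\varphi$ is a reparametrization. Also $\|\varphi-\mathrm{id}\|_{C^k}\le C\|w\|_{C^k}\le n^{-a+\kappa}$. The densities $g_t=(\varphi_t)_*g$ are bounded in $C^2$ and satisfy
$$\partial_tg_t=-\operatorname{div}(g_tw),\qquad \partial_t^2g_t=\operatorname{div}\{w\operatorname{div}(g_tw)\}.$$
Hence $\|\varphi_*g-g+\operatorname{div}(gw)\|_\infty\le C\|w\|_{C^2}^2\lesssim\varepsilon^2$, which completes the proof. □

3.2. *Coupling with an oracle sample.* We next pass from this approximation of one density to the joint law of the regenerated sample.

THEOREM 1. *Suppose* (C1) *and* (C2) *hold. On an enlarged probability space there are i.i.d. pairs $(Z_i^\circ,Y_i^\circ)$, $i\le n$, with density $g$, and a random reparametrization $\varphi$ independent of them, such that $\|\varphi-\mathrm{id}\|_{C^k}\le n^{-a+\kappa}$ and*
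$$P\big\{W_i^*=(\varphi(Z_i^\circ),Y_i^\circ)\ \text{for all }i\le n\big\}\ge1-Cn^{-\delta}.$$
*The constant does not depend on $g$, on $\hat R$, or on the sample space and distribution of $X$.*

PROOF. Condition on $I_1$, on the event of Lemma 3, and take $\varphi$ from Proposition 1. By (3.2), $\|b_j\|_{C^1}\lesssim1$. Comparing the law of $(\hat Z,Y)$ first with $g$ and then with $\tilde g$ gives
$$|\lambda|\lesssim\varepsilon,\qquad\|\operatorname{var}\{b(\hat Z,Y)\}-I_N\|_F\lesssim\varepsilon,\tag{3.5}$$
where $\|\cdot\|_F$ is the Frobenius norm. Put $\Delta=\lambda-\hat\lambda$. Since $E|\Delta|^2\le CN/n_0$, we have
$$n|\Delta|^2\le\omega^{7d+1}\tag{3.6}$$
with probability at least $1-C/\omega$. Condition also on $I_2$, on this event. Then $\tilde g(1+\hat\lambda^{\mathsf T}b)$ is positive, so it equals $\check g$.

Let $g^\dagger$ be the density proportional to $\check g\exp(\Delta^{\mathsf T}b)$. Its normalizing constant differs from $1+\Delta^{\mathsf T}\hat\lambda$ by a term that is $\lesssim1/n$. Expanding the exponential gives
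$$\|g^\dagger-\tilde g(1+\lambda^{\mathsf T}b)\|_\infty\lesssim\varepsilon^2.\tag{3.7}$$
The density $\varphi_*g$ is bounded below. By Proposition 1, its Hellinger distance from $g^\dagger$ is therefore $\lesssim\varepsilon^2$. The total variation distance between their $n$-fold products is thus $\lesssim\sqrt n\,\varepsilon^2$, and so at most $C/\omega$.

It remains to compare $W^*$ with an i.i.d. sample $W^\dagger$ from $g^\dagger$. With an independent $\zeta^\dagger\sim N(0,I_N)$, put
$$S^\dagger=n^{-1/2}\sum_{i=1}^nb(W_i^\dagger)+\tau\zeta^\dagger+\tau^2\sqrt n\,\Delta .$$
Write $B=n^{-1/2}\sum_ib(z_i,y_i)$. The conditional density of $W^\dagger$ given $S^\dagger=x$ is proportional to
$$\prod_i\check g(z_i,y_i)\exp\Big\{\sqrt n\,\Delta^{\mathsf T}B-\frac{|x-B-\tau^2\sqrt n\,\Delta|^2}{2\tau^2}\Big\}.$$
The terms in $\Delta^{\mathsf T}B$ cancel, leaving exactly (2.1) with $S=x$. Hence the total variation distance between $W^*$ and $W^\dagger$ is at most that between $S$ and $S^\dagger$.

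For any Borel set $O$, the third directional derivatives of $x\mapsto P(x+\tau\zeta\in O)$ are bounded by a universal multiple of $\tau^{-3}$. Replace the summands in $S$, one at a time, by Gaussian vectors with the same mean and covariance. This changes the law of $S$ in total variation by at most
$$C\tau^{-3}n^{-1/2}\sup|b|^3\lesssim n^{-1/2}.$$
The same holds for $S^\dagger$.

By (3.5)–(3.7), the means of the two resulting Gaussian laws differ by at most
$$C\omega^c\sqrt n\,\varepsilon^2+\tau^2\sqrt n\,|\Delta|\le C/\omega .$$
Their covariance matrices are at least $I_N/2$, and differ in Frobenius norm by at most $C\omega^c\varepsilon+C\sqrt N\,n_0/n\le C/\omega$. By Pinsker's inequality, the two Gaussian laws are within $C/\omega$ in total variation.

We have shown that, outside an event of probability $C/\omega$, the conditional law of $W^*$ given $I_1$ and $I_2$ is within $C/\omega$ of $(\varphi_*g)^{\otimes n}$. On the exceptional event set $\varphi=\mathrm{id}$. Conditionally on $I_1$ and $I_2$, couple $W^*$ maximally with a sample from $\varphi_*g$, and apply $\varphi^{-1}$ to the predictor coordinates of the latter. The result has conditional law $g^{\otimes n}$, so it is independent of $\varphi$. □

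The output has size $n$, although three subsamples were set aside. Since $n_0\ge n^{1-\kappa}$, the theorem also covers a reduction fitted on $I_0$. Suppose a method has root mean squared error $O_P(m^{-a'})$ from $m$ observations, where $a'>1/4$. Choose $a$ and $\kappa$ with $1/4<a<(1-\kappa)a'$. Conditionally on $I_0$, the error bound in (C2) then holds with probability tending to one.

3.3. *Unknown range of the sufficient predictor.* A reduction method need not produce values that fill the unit ball. For example, it may estimate $E[t(Y)|X]$ for a vector of transformations $t$. We now allow the range to be an unknown smooth image of a ball.

Let $\mathcal D$ be the set of diffeomorphisms $\Psi$ of $\mathbb R^q$ such that $|\Psi(0)|\le L$ and the derivatives of $\Psi$ and $\Psi^{-1}$ of orders $1,\dots,\beta+1$ are bounded by $L$.

PROPOSITION 2. *Suppose Assumption 1(1) holds with $\beta>4q$, and $E|\hat R(X)-\Psi(R(X))|^2\le\varepsilon^2$ for an unknown $\Psi\in\mathcal D$. Let $\gamma=\varepsilon+m^{-1/2}\log m$ be sufficiently small, where $m\ge 2$. From $m$ values of $\hat R(X)$ one can compute $\tilde\Psi\in\mathcal D$ with the following property. With probability at least $1-C/\log m$, the predictor $\tilde\Psi^{-1}\circ\hat R$ satisfies Assumption 1 with smoothness $\beta$, a larger constant $L$ and error $C\gamma^{1-4q/\beta}$, for a diffeomorphic image of $R$.*

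PROOF. For the estimation step, project $\hat R$ onto a fixed ball containing all the sets $\Psi(\mathbb B)$, $\Psi\in\mathcal D$. Measure the distance between laws by test functions with $\|s\|_{C^q}\le1$. On a bounded set, the empirical law has expected error at most $Cm^{-1/2}$ in this distance. This follows from a Fourier expansion, since $\sum_{j\in\mathbb Z^q}(1+|j|)^{-2q}<\infty$.

Choose $\tilde\Psi\in\mathcal D$ and $g'\in\mathcal G(\beta,L)$ to minimize, up to $m^{-1/2}$, the distance from $\tilde\Psi_*g_Z'$ to the empirical law. Put $\Theta=\tilde\Psi^{-1}\circ\Psi$. With the stated probability,
$$|E_gs(\Theta(Z))-E_{g'}s(Z)|\le C\gamma\|s\|_{C^q}\qquad\text{for all }s.\tag{3.8}$$

Along any sequence with $\gamma\to0$, a subsequence of the maps $\Theta$ converges locally in $C^\beta$ to a diffeomorphism. By (3.8) and the lower bound on the densities, the limit maps $\mathbb B$ onto itself. Hence, for small $\gamma$, the boundary of $\Theta(\mathbb B)$ is a radial graph $\{(1+\theta(u))u:|u|=1\}$. Here $\theta$ is bounded in $C^{\beta+1}$, and $h=\|\theta\|_\infty$ tends to zero with $\gamma$, uniformly over the model.

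Suppose $h>0$. Interpolation gives $\|\theta\|_{C^j}\le Ch^{1-j/\beta}$ for $j\le q$. The case $j=1$ implies $\int\theta^2\ge h^{2+q/\beta}/C$.

Take a smooth function $K$, supported in $[-1,1]$ and equal to one near zero, with $\int_{-1}^0t^jK(t)\,dt=0$ for $0\le j<\beta$. Put $l=h^{2/\beta}$, and apply (3.8) to
$$s(z)=\theta(z/|z|)\,K\{(|z|-1)/l\},\qquad \|s\|_{C^q}\le Ch^{1-3q/\beta}.$$
Extend the density of $\Theta(Z)$ beyond its support as a $C^\beta$ function. By the vanishing moments, integration over $\mathbb B$ contributes $O(hl^{\beta+1})=O(h^3)$ to each expectation. The signed region between the two boundaries contributes at least $\int\theta^2/C$ to the first, because $K=1$ there. Thus
$$h^{2+q/\beta}\le C\gamma h^{1-3q/\beta}+Ch^3,$$
and so $h\le C\gamma^{1-4q/\beta}$.

Finally, let $\Lambda(z)=z+\chi(|z|)\theta(z/|z|)z/|z|$, where $\chi$ is smooth, vanishes near zero and has $\chi(1)=1$. This is a diffeomorphism of $\mathbb B$ onto $\Theta(\mathbb B)$, and it moves points by at most $Ch$. The map $\Lambda^{-1}\circ\Theta$ and its inverse are bounded in $C^{\beta+1}$. Therefore $\Lambda^{-1}\circ\Theta\circ R$ satisfies Assumption 1(1) with a larger $L$. Its root mean squared distance from $\tilde\Psi^{-1}\circ\hat R$ is at most $C(\varepsilon+h)$. □

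If $\beta$ is large enough, an error exponent above $1/4$ stays above $1/4$ after this step. The $m$ observations can be taken from a portion of $I_0$ not used to fit $\hat R$.

**4. Post dimension reduction inference.** Consider any decision rule $\mathsf d_n$ designed for an oracle sample of size $n$, with any action space. Let $\ell_n(g,\cdot)\in[0,1]$ be a loss, and let $r_n(g)$ be the risk of $\mathsf d_n$ on a sample from $g$. Call the loss invariant if $\ell_n(\varphi_*g,\cdot)=\ell_n(g,\cdot)$ for all reparametrizations $\varphi$.

COROLLARY 1. *Suppose* (C1) *and* (C2) *hold. For all rules and all invariant losses,*
$$E\,\ell_n\{g,\mathsf d_n(W^*)\}\le\sup\big\{r_n(\varphi_*g):\|\varphi-\mathrm{id}\|_{C^k}\le n^{-a+\kappa}\big\}+Cn^{-\delta}.$$
*The densities in the supremum converge to $g$ in $C^{k-1}$, and belong to $\mathcal G(k-1,2L)$ for large $n$.*

PROOF. Use the coupling in Theorem 1, condition on $\varphi$, and apply the invariance of the loss. The last claim follows from
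$$\varphi_*g(z,y)=g(\varphi^{-1}(z),y)\,|\det\nabla\varphi^{-1}(z)|$$
and the continuity of $g\mapsto J_g$ in the $C^1$ norm. □

First, consider a confidence set for an invariant target, which may be a curve and need not be differentiable. If its oracle coverage is at least $1-\alpha$ over $\mathcal G(k-1,2L)$, then its coverage on $W^*$ is at least $1-\alpha-Cn^{-\delta}$. Probability bounds on its diameter transfer in the same way, as do the level and power of tests of invariant hypotheses.

Second, the action may include a choice among invariant targets. Any method that is valid after model selection on the oracle sample, uniformly over the same class, remains asymptotically valid on $W^*$. When $q=1$ and a rule uses the predictor only through its ranks, $\varphi$ has no effect at all. The output of the rule is then within $Cn^{-\delta}$ of its oracle law in total variation.

Third, suppose an oracle estimator of an invariant target is asymptotically normal, uniformly over $\mathcal G(k-1,2L)$, with a positive variance $V(g)$ that is continuous in $C^{k-1}$. Applying the corollary to indicator losses shows that it has the same normal limit on $W^*$. Our model contains the oracle experiment, as the case $X=Z=\hat Z$, so efficiency is preserved. For invariant targets under our assumptions, this answers the question on efficiency raised in [13]. The reduction does not have to be efficient, or even root-$n$ consistent.

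**5. Minimax rates and necessity of the conditions.** The lower bounds below allow an estimator to use all of $X$ and to know its distribution. They hold even when both $R$ and $\hat R$ are linear, provided the dimension of $X$ may grow.

5.1. *Indistinguishable reduced laws.* Call $g'$ an *$\varepsilon$-blurring* of $g$ if there are variables $(Z,Z',Y)$ with
$$(Z,Y)\sim g,\qquad(Z',Y)\sim g',\qquad Z'\perp\!\!\!\perp Y\mid Z,\qquad E|Z'-Z|^2\le\varepsilon^2 .$$

LEMMA 5. *Let $g,g'\in\mathcal G(\beta,L)$, where $g'$ is an $\varepsilon$-blurring of $g$. For every $M$ there are laws $P_0,\dots,P_M$ satisfying Assumption 1, with a common $\hat R$ and a common law of $X\in\mathbb R^{q(M+1)}$, such that the reduced density is $g'$ under $P_0$ and $g$ under the others, and*
$$\chi^2\Big(M^{-1}\sum_{j=1}^MP_j^{\otimes n},\ P_0^{\otimes n}\Big)\le M^{-1}e^{Cn\varepsilon^2}.$$

PROOF. Let $X=(X^0,\dots,X^M)$, where $X^0$ has the law of $Z'$. Given $X^0$, let the other blocks be i.i.d. from the law of $Z$ given $Z'=X^0$. Put $\hat R(X)=X^0$, and let $f$ and $f'$ be the two links. Under $P_0$, draw $Y$ from $f'(\cdot|X^0)$ and take $R(X)=X^0$. Under $P_j$, draw it from $f(\cdot|X^j)$ and take $R(X)=X^j$.

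We have $f'(y|X^0)=E[f(y|X^j)\mid X^0]$. Under $P_0^{\otimes n}$, given all the pairs $(X_i^0,Y_i)$, the $M$ likelihood ratios are therefore independent with mean one. For one observation, the second moment of a likelihood ratio is
$$1+E\int\frac{\operatorname{var}\{f(y|Z)\mid Z'\}}{f'(y|Z')}\,dy\le1+C\varepsilon^2,$$
where $dy$ is the uniform law on $\mathcal Y$. The inequality holds because $f$ is Lipschitz and $f'$ is bounded below. The bound follows. □

5.2. *The two minimax exponents.* Call a positive $C^\infty$ density *regular* if $J_g$ is positive definite everywhere. A *smooth class* is a set of the form $\bigcap_{\beta\ge1}\mathcal G(\beta,L_\beta)$. We consider real targets $T$ that satisfy the following conditions, with invariance understood on regular densities.

(T1) $T$ is defined on all positive $C^\infty$ densities and is continuous in the $C^\infty$ topology.

(T2) There is $k_0\ge1$ such that, for every $L$, some oracle estimators $T_n$ make $\sqrt n\,\{T_n-T(g)\}$ tight, uniformly over $n$ and over regular $g\in\mathcal G(k_0,L)$.

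(T3) $T$ takes different values at two regular densities with the same $Y$-marginal.

Condition (T3) only excludes targets for which the predictor is irrelevant.

THEOREM 2. *Suppose* (T1)–(T3) *hold, and let $\varepsilon=n^{-a}$ with $a>0$. Put*
$$e(a)=\begin{cases}\min(2a,1/2)&\text{if $T$ is invariant},\\ \min(a,1/2)&\text{otherwise}.\end{cases}$$

(1) *For every smooth class and every $e<e(a)$, there is an estimator based on the reduced data with error $O_P(n^{-e})$, uniformly over all laws satisfying Assumption 1 with $g$ in the class. If $T$ is invariant and $a>1/4$, one can take $e=1/2$.*

(2) *There are a smooth class and $c_1>0$ such that, for all large $n$, every estimator based on the full data has error at least $c_1n^{-e(a)}$ with probability at least $1/4$ under one of these laws.*

PROOF. (1) We regenerate a subsample of size $m$, with $k\ge k_0+1$ and $\beta$ as large as (C2) requires, and apply $T_m$ to the output. By Theorem 1 and (T2), the result equals $T(\varphi_*g)+O_P(m^{-1/2})$.

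Suppose $T$ is invariant. Take $a'\in(1/4,1/2]$ and $m=\lfloor n^{\min(1,a/a')}\rfloor$, so that $\varepsilon\le m^{-a'}$. The error is $O_P(m^{-1/2})$. Choosing $a'$ close to $1/4$ proves both claims.

Otherwise, take $m=\lfloor n^{\min(1,2a)}\rfloor$, so that $\varepsilon\le m^{-1/2}$. Then $\varphi_*g$ is within $Cm^{-1/2+\kappa}$ of $g$ in Hellinger distance. If two densities are at a small Hellinger distance $h$, samples from them whose size is a small multiple of $h^{-2}$ are within $1/2$ in total variation. Condition (T2) then forces the two values of $T$ to differ by at most $Ch$. The error is therefore $O_P(m^{-1/2+\kappa})$, and $\kappa$ can be arbitrarily small.

(2) We first construct a smooth path $g_t$, $0\le t\le t_0$, of regular densities with $T(g_0)\ne T(g_{t_0})$. By compactness, such a path lies in a smooth class.

If $T$ is not invariant, take $g_t=(\varphi_t)_*g$ along a path of reparametrizations that changes $T$. For $t<t'$, the choice $Z'=\varphi_{t'}\circ\varphi_t^{-1}(Z)$ shows that $g_{t'}$ is a $C(t'-t)$-blurring of $g_t$.

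If $T$ is invariant, take $g$ and $g'$ as in (T3). We may assume that $g_Z=g_Z'$, by the argument of Moser [18]. Indeed, solve $\operatorname{div}\nabla u=g_Z-g_Z'$ with a zero Neumann condition. The flow of $\nabla u/\{(1-t)g_Z+tg_Z'\}$ is then a path of reparametrizations carrying $g_Z$ to $g_Z'$.

The two densities now have the same product of marginals. At one of them, say $g$, the value of $T$ differs from $T(g_Zg_Y)$. Put
$$g_t=(1-t)g+t\,g_Zg_Y .$$
By (T1), $T(g_{t_0})\ne T(g)$ for some $t_0<1$. The link of $g_t$ has gradient $(1-t)\nabla f$, so the path is regular on $[0,t_0]$. We obtain $g_{t'}$ from $g_t$ by replacing $Z$ with an independent copy with probability $(t'-t)/(1-t)$. Thus $g_{t'}$ is a $C(t'-t)^{1/2}$-blurring of $g_t$.

In either case, divide $[0,t_0]$ into equal steps whose length is a small multiple of $n^{-e(a)}$. Across one of the steps, $T$ changes by at least $2c_1n^{-e(a)}$. If $e(a)<1/2$, that step is an $\varepsilon$-blurring. Lemma 5 with large $M$ then gives two hypotheses, one of them a mixture, within $1/2$ in total variation. If $e(a)=1/2$, the oracle samples at the two endpoints are already that close, because the path is Lipschitz in Hellinger distance. The error probabilities of any test between the two hypotheses sum to at least $1/2$, which proves the claim. □

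For example, let $q=1$, let $Y$ be scalar and continuous, and let the reduction have error $n^{-1/3}$. The Spearman correlation of $Z$ and $Y$ can be estimated with its oracle variance. For the Pearson correlation, no method has a worst-case rate better than $n^{-1/3}$.

5.3. *Necessity of smoothness.* For fixed $k$, Theorem 1 asks for a number of derivatives proportional to $1/(a-1/4)$. This order cannot be improved.

THEOREM 3. *Let $q=1$, let $Y$ be binary, and let $\beta\ge2$ and $0<a<1/4+1/(4\beta)$. For large enough $L$, no randomization of the full data has the coupling property of Theorem 1, with increasing $\varphi$ and failure probability tending to zero, uniformly under Assumption 1 with $\varepsilon=n^{-a}$.*

PROOF. Code $Y$ as $0$ or $1$. Under $g$, let $Z$ be uniform on $[-1,1]$, and let $P(Y=1|Z=z)=\pi(z)=1/2+z/4$. Divide $[-1,1]$ into $m$ equal intervals with centers $z_j$. Let $\psi$ be a smooth even probability density supported in $(-1,1)$. Given $Z=z$, let $Z'$ jump according to the subprobability density
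$$z'\mapsto tm\sum_j\psi\{m(z-z_j)\}\psi\{m(z'-z_j)\},$$
and otherwise stay at $z$. This kernel is symmetric, so $Z'$ is uniform. Moreover, $E|Z'-Z|^2\le Ct/m^2$, and
$$P(Y=1|Z'=z)=\pi(z)-\frac t{4m}\,\Xi(z),\qquad\Xi(z)=\sum_jm(z-z_j)\psi\{m(z-z_j)\}.$$
Take $m=\lceil n^{2a/(\beta+1)}\rceil$ and $t=c_2m^{1-\beta}$, with $c_2$ small. The density $g'$ of $(Z',Y)$ is then an $\varepsilon$-blurring of $g$, and both belong to $\mathcal G(\beta,L)$. The condition on $a$ gives $\sqrt n\,t/m\to\infty$.

Let $Y_{[1]},\dots,Y_{[n]}$ be the responses ordered by the predictor. Put $u_i=-1+2i/(n+1)$ and
$$U_n=n^{-1}\sum_{i=1}^n\{Y_{[i]}-\pi(u_i)\}\,\Xi(u_i).$$
Both links are uniformly Lipschitz, and the order statistics are uniformly within $O_P(n^{-1/2})$ of the $u_i$. Thus $U_n=O_P(n^{-1/2})$ on a sample from $g$. On a sample from $g'$,
$$U_n=-\frac t{4mn}\sum_i\Xi(u_i)^2+O_P(n^{-1/2}).$$
Since $m=o(n)$, the average of $\Xi(u_i)^2$ has a positive limit. Hence $U_n$ gives a consistent test between $g$ and $g'$.

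This test is unchanged by increasing transformations of the predictor. Applied to the output of the supposed randomization, it would consistently distinguish the hypotheses of Lemma 5. That is impossible when $M$ is large. □

The same construction shows that the regeneration cannot be omitted from Corollary 1. Take $t$ to be a small constant and $m=\lceil n^a\rceil$ with $a<1/2$. Regard $Z'$ as the learned predictor, with $g$ as the true reduced density. Then $\sqrt n\,U_n$ is tight on the oracle sample, but diverges on the unprocessed reduced sample.

**6. Conclusions.** Under the stated regularity conditions, a reduction error of order $n^{-a}$ with $a>1/4$ can be converted into a change of coordinates. Inference on invariant targets then suffers no asymptotic loss, and the analyst needs neither the original predictors nor any knowledge of how they were reduced. For the other targets covered by Theorem 2, the reduction error enters at first order and no method removes it.

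Several limits of the results should be kept in mind. The structural dimension is fixed and known, and the accuracy of the reduction is assumed rather than tested. Positivity on a compact set excludes Gaussian tails in the sufficient predictor and the response. The constant $C_0$ is not optimized. Except for invariant targets with $a>1/4$, the upper and lower rates in Theorem 2 agree only up to an arbitrarily small power of $n$. Finally, we have not studied the computation of (2.1) or its finite-sample performance. A practical sampler, and an extension to links whose Fisher information vanishes somewhere, are the natural next steps.

## REFERENCES

[1] AGMON, S., DOUGLIS, A. and NIRENBERG, L. (1959). Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions. I. *Comm. Pure Appl. Math.* **12** 623–727.

[2] AWAN, J. and CAI, Z. (2020). One step to efficient synthetic data. arXiv:2006.02397.

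[3] AXELROD, B., GARG, S., SHARAN, V. and VALIANT, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. In *Proceedings of the 37th International Conference on Machine Learning*.

[4] BAGBY, T., BOS, L. and LEVENBERG, N. (2002). Multivariate simultaneous approximation. *Constr. Approx.* **18** 569–577.

[5] BALAKRISHNAN, S., KENNEDY, E. H. and WASSERMAN, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[6] BARBER, R. F. and JANSON, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* **50** 2514–2544.

[7] BERGER, M. and EBIN, D. (1969). Some decompositions of the space of symmetric tensors on a Riemannian manifold. *J. Differential Geom.* **3** 379–392.

[8] BONHOMME, S., JOCHMANS, K. and WEIDNER, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

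[9] CHERNOZHUKOV, V., CHETVERIKOV, D., DEMIRER, M., DUFLO, E., HANSEN, C., NEWEY, W. and ROBINS, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21** C1–C68.

[10] EVDOKIMOV, K. S. and ZELENEEV, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

[11] FORZANI, L., RODRIGUEZ, D. and SUED, M. (2024). Asymptotic results for nonparametric regression estimators after sufficient dimension reduction estimation. *TEST* **33**.

[12] HAHN, J. and RIDDER, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* **81** 315–340.

[13] KIM, K., LI, B., YU, Z. and LI, L. (2020). On post dimension reduction statistical inference. *Ann. Statist.* **48** 1567–1592.

[14] LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

[15] LEE, K.-Y., LI, B. and CHIAROMONTE, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *Ann. Statist.* **41** 221–249.

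[16] LI, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–342.

[17] MAMMEN, E., ROTHE, C. and SCHIENLE, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* **40** 1132–1170.

[18] MOSER, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* **120** 286–294.

[19] NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

[20] SEVETLIDIS, V. (2026). A fiber criterion for representation identifiability in supervised learning. arXiv:2606.01092.

[21] WILHELMSEN, D. R. (1974). A Markov inequality in several dimensions. *J. Approx. Theory* **11** 216–220.

[22] WILLIAMSON, B. D., GILBERT, P. B., SIMON, N. R. and CARONE, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *J. Amer. Statist. Assoc.* **118** 1645–1658.

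[23] YU, Y., WANG, G., LIU, L. and ZOU, C. (2026). Model-agnostic and uncertainty-aware dimensionality reduction in supervised learning. arXiv:2601.10357.
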